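\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\cl}{\operatorname{cl}}
\newcommand{\ex}{\operatorname{ex}}
\newcommand{\G}{\mathcal G}
\newcommand{\D}{\mathcal D}
\newcommand{\eop}{\hfill$\square$}

\begin{document}

\title{\bf The Cost of the Covering Principle: Lower Bounds and a Nearly Optimal Trade-off in Gate-Keeping}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
When the covering principle of Li and Zhou reduces $n$ ordered hypotheses to sub-families of size at most $d$, it improves the Bonferroni level by the factor $n/d$, but it may create $\binom nd$ sub-families. We study how much of this gain a cheaper procedure can keep in the worst case, if it must control the familywise error rate for every hierarchy and under arbitrary dependence. Suppose that it checks $q_1$ coverage relations before seeing the data and $q_2$ afterwards, where $d\ge3$ and $q_1\ge q_2\ge 2n^2e^d$. We prove that the best gain is $\min\{(q_1q_2)^{1/d},n/d\}$ up to a factor $O(d)\,n^{O(1/d)}$. For fixed $d$, a gain of order $n$ therefore takes $n^{d/2+O(1)}$ checks, and a new randomized procedure attains this number. We also prove that, unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no polynomial-time procedure guarantees a gain of $n^{\varepsilon}$, for any $\varepsilon>0$, even when $d\le n^{\varepsilon}$ and every constraint has at most two gatekeepers.
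\end{abstract}

\section{Introduction}

Strong control of the familywise error rate is paid for in power. With $n$ unstructured hypotheses, the procedures of Bonferroni and Holm (1979) start at the level $\alpha/n$. A prescribed order of testing can lower this price. The order may be a sequence (Hommel and Kropf, 2005), a tree (Meinshausen, 2008), a directed graph (Bretz et al., 2009; Meijer and Goeman, 2015), or a general system of gate-keeping restrictions (Dmitrienko and Tamhane, 2013).

The covering principle (Li and Zhou, 2017) treats such orders by a single rule. Whenever some rejection regions are covered by others, it replaces the family by several smaller ones, and it can be repeated until no coverage relation is left. Its authors put forward the lower dimension, and the power that comes with it, among its main advantages. The number of sub-families, however, can be very large. The closure principle (Marcus et al., 1976) has the same difficulty, and there it is often overcome by shortcuts (Hommel et al., 2007; Dobriban, 2020). In this article we ask whether the covering principle has a shortcut. We allow the shortcut to be any valid procedure, and we allow it to lose power.

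Two kinds of earlier hardness results are close to this question. Particular closed tests lead to hard combinatorial problems (Goeman et al., 2023), which leaves open whether a different test is fast and nearly as powerful. Hardt and Ullman (2014) proved a barrier for all efficient methods, but for adaptively chosen statistical queries and under a cryptographic assumption. We know of no earlier bound on the power of all efficient gate-keeping procedures for a prespecified family.

Section \ref{S:main} states two theorems and describes a new procedure. The first theorem is an unconditional and nearly sharp trade-off between power and the number of coverage relations checked. The second concerns running time when the constraints are listed explicitly. Section \ref{S:app} presents the hierarchies behind the lower bounds and draws the consequences for serial and parallel gate-keeping. Section \ref{S:close} discusses the scope of the results. The proofs are in the Appendix.

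\section{The Cost of Covering}\label{S:main}

Let $N=\{1,\dots,n\}$ index the null hypotheses $H_i$, with $p$-values $p_i$, test functions $\psi_i$ and rejection regions $R_i$. Write $[i]=\{1,\dots,i\}$, and number the hypotheses so that gatekeepers come first. A \emph{hierarchy} $\G$ is a set of pairs $(i,J)$ with $\emptyset\ne J\subseteq[i-1]$, each standing for the constraint
\[
R_i\subseteq\bigcup_{j\in J}R_j .
\]
A set $F\subseteq N$ is \emph{feasible} if it meets $J$ whenever $(i,J)\in\G$ and $i\in F$. The sets $\emptyset$ and $N$ are feasible, unions of feasible sets are feasible, and $F\cap[i]$ is feasible if $F$ is. Define
\[
\cl(U)=\{i\in N:\text{ every feasible set containing $i$ meets $U$}\}.
\]
Thus $i\in\cl(U)$ means that the constraints force $R_i\subseteq\bigcup_{j\in U}R_j$. Complements of feasible sets are called \emph{closed}, and $\cl(U)$ is the smallest closed set containing $U$. A set $A$ is \emph{free} if $i\notin\cl(A\setminus i)$ for all $i\in A$. The \emph{dimension} of $\G$ is the largest size of a free set. Feasible, closed and free sets are standard notions for antimatroids; see Yoshikawa et al. (2017).

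A \emph{procedure} is an algorithm, possibly randomized, that takes a hierarchy and a vector $p$ and returns a set of rejections. It is \emph{valid} if
\[
P\Bigl(\max_{i\in S}\psi_i=1\Bigr)\le\alpha
\]
for every hierarchy, every nonempty $S\subseteq N$ and every joint law of $p$ with $P(p_i\le x)\le x$ for all $i\in S$ and $x\in[0,1]$. The procedures we construct always reject a feasible set. The lower bounds do not assume this.

Fix $0<\alpha<\beta\le1$ and put $\delta=\beta-\alpha$. Under the law $P_{F,t}$ the $p$-values are independent, uniform on $[0,t]$ for $i\in F$, and uniform on $[0,1]$ otherwise. For $0<g\le n$, a procedure has \emph{gain} $g$ on $\G$ if
\begin{equation}\label{gain}
P_{F,t}(\psi_y=1)\ge\beta
\quad\text{for all feasible $F$, all $y\in F$ and all $0<t\le g\alpha/n$.}
\end{equation}
The Bonferroni test has gain 1. Since $\beta$ may be close to $\alpha$, a bound on the gain shows that some hypothesis is tested with almost trivial power.

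The covering principle has gain $n/d$ in dimension $d$. To see this, recall its step. A family $T$ containing disjoint nonempty sets $I,J$ with $I\subseteq\cl(J)$ is replaced by $T\setminus I$ and the sets $T\setminus j$, $j\in J$. A hypothesis is rejected if every sub-family containing it rejects it and, for members of $I$, some member of $J$ is also rejected. Theorem 1 of Li and Zhou (2017) states that strong control at level $\alpha$ passes from the sub-families to $T$. The recursion stops exactly at free sets. Apply the Bonferroni test to these. If $F$ is feasible and $p_i\le\alpha/d$ on $F$, induction shows that each family $T$ in the recursion rejects all of $F\cap T$. Conversely, by Lemma \ref{L:mix} in the Appendix, no valid procedure has gain above $n/(\delta d)$. Up to a constant, then, only the cost can be improved.

A \emph{query} is a pair $(i,J)$ with $J\subseteq[i-1]$, and its answer tells whether $i\in\cl(J)$. This is the condition that the covering principle has to verify at each step, and it is the entailment query of Frazier and Pitt (1993). Consider procedures that learn about $\G$ only through queries. Such a procedure has \emph{cost} $(q_1,q_2)$ on $\G$ if it makes at most $q_1$ queries in expectation before reading $p$ and, for every $p$, at most $q_2$ in expectation afterwards. Other computation is not counted.

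Let $g^*=g^*(n,d,q_1,q_2)$ be the supremum of all $g$ for which some valid procedure has gain $g$ and cost $(q_1,q_2)$ on every hierarchy of dimension at most $d$. The procedure may depend on all four parameters. In higher dimensions it need not be powerful or cheap, but it must still control the error rate.

\begin{theorem}[Trade-off between gain and cost]\label{Th1}
Let $3\le d\le n$ and $q_1\ge q_2\ge1$. Then
\begin{equation}\label{upper}
g^*\le\frac8\delta\left(\frac{16n^2q_1q_2}{\delta^2}\right)^{1/(d-2)}.
\end{equation}
If also $q_2\ge2n^2e^d$, then, even for $\beta=1$,
\begin{equation}\label{lower}
g^*\ge\min\left\{\frac1{120\,d}\left(\frac{q_1q_2}{4n^4}\right)^{1/d},\ \frac n{4d^2}\right\}.
\end{equation}
\end{theorem}

Call a hierarchy \emph{binary} if $|J|\le2$ in all its pairs. The randomized exponential time hypothesis implies that 3-SAT on $\nu$ variables has no bounded-error algorithm with running time $2^{o(\nu)}$.

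\begin{theorem}[No polynomial-time shortcut]\label{Th2}
Fix $0<\varepsilon<1$. Consider randomized procedures that receive the list of pairs of a binary hierarchy, read the $p$-values digit by digit, run in time polynomial in $n$, and are valid on binary hierarchies.
\begin{enumerate}
\item[(a)] Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no such procedure has, for all large $n$, gain $n^\varepsilon$ on every binary hierarchy of dimension at most $n^\varepsilon$.
\item[(b)] Under the randomized exponential time hypothesis, the same conclusion holds for dimension at most $(\log n)^\kappa$, where $\kappa$ depends only on $\varepsilon$.
\end{enumerate}
\end{theorem}

To compare the two bounds in Theorem \ref{Th1}, put $g_0=\min\{(q_1q_2)^{1/d},n/d\}$. When both apply, they and the bound $g^*\le n/(\delta d)$ give
\[
c\,d^{-1}n^{-4/d}\le g^*/g_0\le C\,n^{4/(d-2)},
\]
where $c,C>0$ depend only on $\delta$. So the two budgets multiply. Roughly, a gain $g$ takes $g^d$ queries if nearly all of them precede the data, as they do in the covering principle. It takes $g^{d/2}$ if half of them may depend on the data.

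Here is the procedure that attains (\ref{lower}). For integers $u,v\ge1$ put
\[
b=\min(n,du),\qquad h=\left\lceil\frac{2n}{duv}\right\rceil,\qquad s=d(hd+1).
\]
Step 1 is carried out before the data are read, and no query is asked twice.

\emph{Step 1}. Draw $2n$ independent uniformly random $b$-element subsets of $N$. Compute $\cl(U)$ for every set $U$ of size at most $d$ contained in one of them, and let $\D$ be the collection of these closures. Stop without rejections if there are $y_1<\dots<y_{d+1}$ in $N$ and $D_1,\dots,D_{d+1}\in\D$ with
\begin{equation}\label{pattern}
y_j\notin D_j\quad\text{and}\quad y_1,\dots,y_{j-1}\in D_j\qquad(1\le j\le d+1).
\end{equation}

\emph{Step 2}. Compute $F=N\setminus\cl(\{i:p_i>\alpha/s\})$, the largest feasible set whose $p$-values are all at most $\alpha/s$.

\emph{Step 3}. For each $y\in F$, put $C_y=N\setminus(F\cap[y])$ and take a largest $D(y)\in\D$ contained in $C_y$. One exists because $\emptyset\in\D$. Split $C_y\setminus D(y)$ into $h$ parts whose sizes differ by at most one. Stop without rejections if some part contains a free set of size $d+1$.

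\emph{Step 4}. Reject $H_i$ for all $i\in F$.

The procedure never determines the dimension. Instead, a large free set of true hypotheses is dealt with in one of two ways. If many of its members lie outside $D(y)$, Step 3 finds $d+1$ free hypotheses and withholds the rejections. If few lie outside $D(y)$ for many different members $y$, Step 1 has already seen the pattern (\ref{pattern}). Approximating a closed set by the closure of a random sample is the idea of Clarkson (1995), which we use in the form given by G\"artner and Welzl (2001).

\section{Applications to gate-keeping}\label{S:app}

Showing that the dimension is hard to compute would not prove either lower bound, since a procedure need not compute it. The data may also point directly to a large free set. The following two constructions are designed so that they do not.

\medskip
\textbf{Example 1:} Hommel and Kropf (2005) test in a fixed order until the $r$th acceptance. We add exceptions to this rule. Let $\mathcal L$ be a collection of subsets of $N$, called \emph{routes}. A hypothesis may be rejected if fewer than $r$ earlier hypotheses were accepted, or if it lies on a route whose earlier members were all rejected. Formally, for $r\ge1$,
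\[
\G_r(\mathcal L)=\{(i,J):J\subseteq[i-1],\ |J|\ge r,\ J\text{ meets each }L\in\mathcal L\text{ with }i\in L\}.
\]
Every route is feasible, and so is $N\setminus J$ when $|J|<r$. Hence a query $(i,J)$ is answered ``yes'' exactly when it belongs to $\G_r(\mathcal L)$.

Without routes, the free sets are the sets of size at most $r$. Every free set survives in some sub-family at each step of the covering principle, because it misses $I$ if it contains $J$. The full decomposition of $\G_d(\emptyset)$ therefore ends with at least $\binom nd$ sub-families. One route raises the dimension by at most one, whereas many routes can raise it to $n$. The proof of (\ref{upper}) shows that a procedure which sees one route in the data cannot cheaply rule out the others.

Theorem \ref{Th1} has two notable cases. First, fix $d\ge3$. With $u=v=\lceil\sqrt{n/d}\,\rceil$, Steps 1--4 have gain $n/(4d^2)$ and use $O(n^{d/2+2})$ queries in expectation in dimension at most $d$. By (\ref{upper}), a gain of order $n$ requires $\Omega(n^{d/2-2})$ queries. The exponent $d$ of the full decomposition can thus be halved, and $1/2$ is the best possible factor. Second, let $d=\lceil\log n\rceil$. The covering principle then has gain of order $n/\log n$, while a valid procedure with polynomially many queries can guarantee only a constant factor over Bonferroni.

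\medskip
\textbf{Example 2:} Suppose first that $|J|=1$ in every pair, as in serial gate-keeping. The constraints then define a partial order whose antichains are the free sets. The dimension $d$ can be found in polynomial time by bipartite matching (Fulkerson, 1956), and Lemma \ref{L:basic}(c) gives a valid polynomial-time procedure with gain $n/d$. Theorem \ref{Th2} says that this breaks down once constraints of the form $R_3\subseteq R_1\cup R_2$ are admitted. This is the parallel gate in the first example of Li and Zhou (2017).

The hard hierarchies are built from a simple graph $\Gamma$ on a set $V$ of $m$ vertices and from words $x^1,\dots,x^M\in V^k$. Two indices $a,a'\in[M]$ \emph{conflict} if $x^a_j$ and $x^{a'}_j$ are adjacent in $\Gamma$ for some $j$. The hypotheses are the pairs $(a,j)\in[M]\times[k+1]$ in lexicographic order. For $j\le k$ and $w\in V$ put
\begin{align*}
L_{j,w}&=\{(a,j'):x^a_j=w,\ j\le j'\le k+1\},\\
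K(a,j)&=\{(a',j')\in L_{j,x^a_j}:a'<a\},\\
K(a,k+1)&=\{(a',k+1):a'<a,\ a'\text{ conflicts with }a\}.
\end{align*}
For every hypothesis $(a,j)$ impose
\begin{equation}\label{binary}
R_{(a,j)}\subseteq R_{(a,j-1)}\cup R_z\qquad\text{for all }z\in K(a,j),
\end{equation}
where the term $R_{(a,j-1)}$ is omitted if $j=1$. In words, rejecting $(a,j)$ requires the rejection of $(a,j-1)$ or of all of $K(a,j)$. This hierarchy is binary.

Lemma \ref{L:graph} shows that its dimension is within $km$ of the largest number of pairwise non-conflicting indices. It also gives each hypothesis $(a,k+1)$ a feasible set that avoids all non-conflicting $(a',k+1)$ with $a'\ne a$ and can be written down without knowing any independent set of $\Gamma$. Data generated from that set therefore reveal nothing that was hard to find. The use of this graph product follows the hardness proof of Chalermsook et al. (2013) for induced and semi-induced matchings, and the random choice of words in the Appendix follows Berman and Schnitger (1992). What we add is the encoding by gates with two gatekeepers and the passage to the power of arbitrary tests.

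\section{Closing Remarks}\label{S:close}

The gain of the covering principle is optimal up to a constant, and the results above show how far its cost can be lowered. Three remarks delimit them.

First, the lower bounds are worst-case statements about methods that, like the covering principle, accept any hierarchy. If the dimension of a particular design is already known to be at most $d$, Lemma \ref{L:basic}(c) gives gain $n/d$ with $n$ queries.

Second, validity was required under arbitrary dependence. Call a procedure \emph{monotone} if, for each hierarchy and each outcome of its randomization, lowering $p$-values never removes a rejection. For monotone procedures, validity under independence is enough: Theorem \ref{Th2} holds unchanged, and (\ref{upper}) holds with $16/\delta^2$ in place of the leading factor $8/\delta$. The Appendix proves these versions too. We claim no lower bound for non-monotone procedures that are valid only under independence, or for procedures that are valid only in a parametric model.

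Third, (\ref{lower}) counts queries, and we do not know whether the search for the pattern (\ref{pattern}) can be made equally fast. It also remains open whether the factor $d$ between the two bounds of Theorem \ref{Th1} can be removed.

\section{Appendix}

\subsection*{Two lemmas}

For $S\subseteq N$ put $\ex(S)=\{i\in S:i\notin\cl(S\setminus i)\}$.

\begin{lemma}\label{L:basic}
(a) If $i\notin U$, then $i\in\cl(U)$ if and only if $i\in\cl(U\cap[i-1])$. Hence a closure can be computed with $n$ queries, and $\{a_1<\dots<a_k\}$ is free if and only if $a_j\notin\cl(\{a_1,\dots,a_{j-1}\})$ for all $j$. Subsets of free sets are free.

(b) The set $\ex(S)$ is free. If a feasible set $F$ meets $S$, then $\min(F\cap S)\in\ex(S)$. Consequently $\cl(\ex(S))=\cl(S)$.

(c) In dimension at most $d$, rejecting the largest feasible set whose $p$-values are at most $\alpha/d$ strongly controls the familywise error rate at level $\alpha$.
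\end{lemma}

\noindent\emph{Proof.} If a feasible set $F$ contains $i$ and misses $U\cap[i-1]$, then $F\cap[i]$ contains $i$ and misses $U$. With the monotonicity of $\cl$, this proves (a). Monotonicity also shows that $\ex(S)$ is free. For $y=\min(F\cap S)$, the feasible set $F\cap[y]$ meets $S$ only in $y$, so $y\in\ex(S)$. Thus a feasible set meets $S$ exactly when it meets $\ex(S)$, which proves (b). In (c), let $S$ index the true hypotheses. An error requires $p_y\le\alpha/d$ for one of the at most $d$ members of $\ex(S)$. \eop

\medskip
The next lemma is a version of the familiar least favorable configuration for the Bonferroni test.

\begin{lemma}\label{L:mix}
Fix a hierarchy, a number $0<t\le1$, a set $A\subseteq N$, and sets $F_y$ with $F_y\cap A=\{y\}$ for $y\in A$. Put $\pi_y=P_{F_y,t}(\psi_y=1)$. For a valid procedure,
\begin{equation}\label{mix}
\sum_{y\in A}\pi_y\le\alpha|A|+\alpha/t .
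\end{equation}
For a monotone procedure that is valid under independence,
\begin{equation}\label{mix2}
\sum_{y\in A}\pi_y\le\alpha|A|+\sqrt{\alpha|A|/t}.
\end{equation}
\end{lemma}

\noindent\emph{Proof.} Assume $A\ne\emptyset$ and put $\omega=t/(1+t|A|)$. Consider the mixture that gives weight $\omega$ to each $P_{F_y,t}$, $y\in A$, and the remaining weight to $p=(1,\dots,1)$. For $i\in A$ and $x<1$,
\[
P(p_i\le x)\le\omega x/t+\omega(|A|-1)x\le x .
\]
Validity with $S=A$ gives $\omega\sum_y\pi_y\le\alpha$, which is (\ref{mix}).

For (\ref{mix2}), let $P_0$ make the $p$-values independent and uniform on $[0,1]$ in $A$, and zero outside $A$. Let $\mathcal E$ be the event of a rejection in $A$, so that $P_0(\mathcal E)\le\alpha$. Monotonicity gives $\pi_y\le P_0(\mathcal E\mid p_y\le t)$. The count $Z=|\{i\in A:p_i\le t\}|$ has mean $t|A|$ and variance at most $t|A|$. By the Cauchy--Schwarz inequality,
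\[
t\sum_y\pi_y\le E_0(Z\mathbf 1_{\mathcal E})\le\alpha t|A|+\sqrt{\alpha t|A|},
\]
which is (\ref{mix2}). \eop

\medskip
If $A$ is free and $|A|=d$, the sets $F_y$ can be chosen feasible. Then (\ref{gain}) and (\ref{mix}) with $t=g\alpha/n$ give $g\le n/(\delta d)$, as stated in Section \ref{S:main}.

\subsection*{Proof of Theorem 1}

\textbf{Part I: the bound (\ref{upper}).} We hide a random set from the queries, as is usual in oracle lower bounds (for example, Svitkina and Fleischer, 2011). Here the set must also be hidden from the data.

Take a valid procedure with gain $g$ and cost $(q_1,q_2)$ in dimension at most $d$. Put $r=d-1$, $t=g\alpha/n$, and
\[
\lambda_\ell=(4nq_\ell/\delta)^{1/(d-2)}\quad(\ell=1,2),\qquad
\sigma=\frac1{2\lambda_1},\qquad \rho=\frac1{4\lambda_1\lambda_2}.
\]
Since $\lambda_1\ge\lambda_2\ge1$,
\begin{equation}\label{rates}
\rho+\sigma\le1/\lambda_1,\qquad \rho/\sigma+\sigma\le1/\lambda_2 .
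\end{equation}
Draw subsets $A,X_1,\dots,X_n$ of $N$ by placing each element in $A$ with probability $\rho$ and in each $X_z$ with probability $\sigma$, all independently. Define the routes
\[
F_z=\{z\}\cup\bigl(N\setminus(A\cup X_z)\bigr),\qquad z\in N,
\]
and, in the notation of Example 1, the hierarchies
\[
\G^0=\G_r(\emptyset),\qquad \G^y=\G_r(\{F_y\}),\qquad \G^*=\G_r(\{F_z:z\in A\}).
\]

The hierarchy $\G^0$ has dimension $r$, and $\G^y$ has dimension at most $r+1=d$. Indeed, suppose that $a_1<\dots<a_{r+2}$ were free in $\G^y$. The answer ``no'' to $(a_{r+1},\{a_1,\dots,a_r\})$ forces $a_{r+1}\in F_y$. The answer ``no'' to $(a_{r+2},\{a_1,\dots,a_{r+1}\})$ forces $a_{r+1}\notin F_y$, a contradiction. So the guarantees on gain and cost apply to $\G^0$ and $\G^y$.

Say that a query $(i,J)$ \emph{exposes} $z$ if $|J|\ge r$ and $J\subseteq A\cup X_z$. If $|J|<r$, all three hierarchies answer ``no''. If $|J|\ge r$ and the query does not expose $z$, then $J$ meets $F_z$, so the route $F_z$ has no effect on the answer.

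Fix $y\in N$ and condition on $y\in A$. Given the random sets, draw $p$ from $P_{F_y,t}$. Run the procedure on $\G^0$, $\G^y$ and $\G^*$ with this $p$ and with the same internal randomization, which is independent of everything else. We bound the probabilities of two events.

\emph{Event I: before reading $p$, the run on $\G^0$ makes a query that exposes some $z\in N$.} These queries are independent of the random sets. A set $J$ with $|J|\ge r$ has at least $d-2$ elements other than $y$. They lie in $A\cup X_z$ independently, each with probability at most $\rho+\sigma$. Summing over $z$ and over the queries, and using (\ref{rates}), bounds the probability of Event I by $nq_1\lambda_1^{-(d-2)}=\delta/4$.

\emph{Event II: after reading $p$, the run on $\G^y$ makes a query that exposes some $z\ne y$.} Condition further on $F_y$, on $p$ and on the internal randomization. These determine the run on $\G^y$. Given $F_y$, the vector $p$ carries no more information about the random sets, and conditioning on $F_y$ acts on each element separately. An element $i\ne y$ now belongs to $A$ with probability zero if $i\in F_y$, and with probability
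\[
\frac{\rho}{\rho+\sigma-\rho\sigma}\le\frac\rho\sigma
\]
otherwise. For $z\ne y$ the law of $X_z$ is unchanged. Hence the events $i\in A\cup X_z$, $i\ne y$, are independent, and each has probability at most $1/\lambda_2$. Summing as before and removing the further conditioning bounds the probability of Event II by $nq_2\lambda_2^{-(d-2)}=\delta/4$.

Outside Event I, the three runs agree until $p$ is read. The hierarchies $\G^y$ and $\G^*$ share the route $F_y$, so outside both events their runs agree to the end. On $\G^y$ the set $F_y$ is feasible, and $H_y$ is rejected with probability at least $\beta$. Let $\pi_y$ be the value of $P_{F_y,t}(\psi_y=1)$ on $\G^*$, regarded as a function of the random sets. We have shown that
\[
E(\pi_y\mid y\in A)\ge\beta-\delta/2=\alpha+\delta/2\qquad\text{for every }y\in N.
\]
For every outcome of the random sets, the procedure is valid on $\G^*$ and $F_y\cap A=\{y\}$ for $y\in A$. Taking expectations in (\ref{mix}) gives
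\[
\rho n(\alpha+\delta/2)\le E\sum_{y\in A}\pi_y\le\alpha\rho n+n/g .
\]
Therefore $g\le2/(\delta\rho)=8\lambda_1\lambda_2/\delta$, which is (\ref{upper}).

For a monotone procedure valid under independence, (\ref{mix2}) and Jensen's inequality replace the term $n/g$ by $n\sqrt{\rho/g}$. This gives $g\le16\lambda_1\lambda_2/\delta^2$.

\medskip
\noindent\textbf{Part II: the bound (\ref{lower}).} We analyze Steps 1--4.

\emph{Validity.} Let the hierarchy have any dimension, and let $S$ index the true hypotheses. Condition on the samples of Step 1, and suppose that the procedure does not stop there. Put $A=\ex(S)$ and
\[
A^*=\{y\in A:\text{ some $D\in\D$ has $y\notin D$ and $|A\setminus D|\le hd+1$}\}.
\]
This set does not depend on $p$.

We claim that $|A^*|\le s$. Suppose not, and put $A_{d+1}=A^*$. For $j=d+1,\dots,1$, let $y_j=\max A_j$, let $D_j$ be a set witnessing $y_j\in A^*$, and put $A_{j-1}=A_j\cap D_j$. Each step removes at most $hd+1$ elements, one of which is $y_j$. Since $|A^*|>d(hd+1)$, the sets $A_{d+1},\dots,A_1$ are nonempty. The elements $y_1<\dots<y_{d+1}$ satisfy (\ref{pattern}), so Step 1 would have stopped. This proves the claim.

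Now suppose that a true hypothesis is rejected, and let $y=\min(F\cap S)$. Lemma \ref{L:basic}(b) gives $y\in A$. By the choice of $y$ we have $A\setminus y\subseteq C_y$, and $y\notin D(y)$ because $y\notin C_y$. The set $A$ is free and Step 3 did not stop, so each of the $h$ parts of $C_y\setminus D(y)$ contains at most $d$ members of $A$. Thus $|A\setminus D(y)|\le hd+1$, and $y\in A^*$. Also $p_y\le\alpha/s$. The probability of an error is therefore at most $|A^*|\alpha/s\le\alpha$.

\emph{Gain.} From now on let the dimension be at most $d$. The sets in $\D$ are closed, so by Lemma \ref{L:basic}(a) the pattern (\ref{pattern}) would give a free set of size $d+1$. Hence neither Step 1 nor Step 3 stops, and every feasible set with $p$-values at most $\alpha/s$ is rejected. The procedure has gain $n/s$ with $\beta=1$. Since $s\le2dn/(uv)+2d^2$,
\begin{equation}\label{uv}
\frac ns\ge\min\left\{\frac{uv}{4d},\frac n{4d^2}\right\}.
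\end{equation}

\emph{Cost.} A set of size at most $du$ has at most $(eu)^d$ subsets of size at most $d$. So Step 1 makes at most $2n^2(eu)^d$ queries.

Let $C$ be closed and let $B$ be one of the samples. By Lemma \ref{L:basic}(b), the set $\cl(C\cap B)=\cl(\ex(C\cap B))$ belongs to $\D$, and it is contained in $C$. We show that
\begin{equation}\label{sampling}
E\,|C\setminus\cl(C\cap B)|\le n/u .
\end{equation}
This is the sampling lemma of G\"artner and Welzl (2001), whose short proof we include. If $b=n$, the left side is zero. Otherwise $b=du$, and we draw $i$ uniformly from $N\setminus B$. Then $i\in C\setminus\cl(C\cap B)$ exactly when $i\in\ex(C\cap(B\cup\{i\}))$. Given the set $B\cup\{i\}$, the element $i$ is uniform on it, so this event has probability at most $d/(b+1)$. As $C\setminus\cl(C\cap B)$ misses $B$, its expected size is at most $(n-b)d/(b+1)\le n/u$.

By (\ref{sampling}) and Markov's inequality, one sample leaves more than $2n/u$ elements of $C$ uncovered with probability at most $1/2$. There are $2n$ samples and at most $2^n$ closed sets. Except with probability $2^{-n}$, every closed $C$ therefore contains some $D\in\D$ with $|C\setminus D|\le2n/u$.

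On this event every part $W$ in Step 3 has at most $dv$ elements, because $C_y$ is closed and $2n/(uh)\le dv$. By Lemma \ref{L:basic}(a), the part can be checked by asking $(i,J)$ for all $i\in W$ and all $J\subseteq W\cap[i-1]$ with $|J|\le d$. This takes at most $|W|(ev)^d$ queries. Steps 2 and 3 then use at most $n+n^2(ev)^d$ queries. There are fewer than $2^n$ distinct queries in all, so the exceptional event adds at most one to the expectation. The procedure thus has cost
\[
\bigl(2n^2(eu)^d,\ 2n^2(ev)^d\bigr).
\]

Finally take $u=\lfloor e^{-1}(q_1/(2n^2))^{1/d}\rfloor$ and $v=\lfloor e^{-1}(q_2/(2n^2))^{1/d}\rfloor$. Both are at least 1, so rounding loses at most a factor 2 in each. Since $16e^2<120$, (\ref{uv}) gives (\ref{lower}). \eop

\subsection*{Proof of Theorem 2}

We use the gap form of Theorem 1.1 of Zuckerman (2007): for every $\eta>0$, it is NP-hard to distinguish $m$-vertex graphs with an independent set of size at least $m^{1-\eta}$ from those in which every independent set has size at most $m^\eta$.

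\begin{lemma}\label{L:graph}
Consider the hierarchy (\ref{binary}), and let $\iota$ be the largest number of pairwise non-conflicting indices in $[M]$.

(a) For each $a\in[M]$, the set
\[
F_a=\{(a,k+1)\}\cup\bigcup\{L_{j,w}:j\le k,\ w\text{ adjacent to }x^a_j\}
\]
is feasible. It contains $(a',k+1)$ exactly when $a'=a$ or $a'$ conflicts with $a$.

(b) The dimension lies between $\iota$ and $\iota+km$.
\end{lemma}

\noindent\emph{Proof.} (a) Let $(a',j')\in L_{j,w}$. If $j'>j$, then $(a',j'-1)\in L_{j,w}$. If $j'=j$, then $K(a',j)\subseteq L_{j,w}$. So $L_{j,w}$ is feasible. It contains $(a',k+1)$ exactly when $x^{a'}_j=w$, which proves the second assertion. In particular $K(a,k+1)\subseteq F_a$, so $F_a$ is feasible.

(b) By (a), the hypotheses $(a,k+1)$ of pairwise non-conflicting indices form a free set. For the upper bound, let $A$ be free and $(a,j)\in A$. Take a feasible $F$ with $F\cap A=\{(a,j)\}$. Let $j_0\le j$ be least such that $(a,j_0),\dots,(a,j)$ all belong to $F$. Then $j_0=1$ or $(a,j_0-1)\notin F$, so (\ref{binary}) gives $K(a,j_0)\subseteq F$.

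If $j_0\le k$, then $(a,j)$ lies in $L_{j_0,w}$ with $w=x^a_{j_0}$, and all earlier members of this set lie in $F$. Hence $(a,j)$ is the first member of $A$ in $L_{j_0,w}$. There are $km$ such sets, so at most $km$ members of $A$ are of this kind.

If $j_0=k+1$, then $j=k+1$ and $K(a,k+1)$ misses $A$. So $a$ conflicts with no $a'<a$ such that $(a',k+1)\in A$. The members of this kind have pairwise non-conflicting indices, and there are at most $\iota$ of them. \eop

\medskip
Decreasing $\varepsilon$ strengthens Theorem \ref{Th2}, so assume that it is rational, and put $\eta=\varepsilon/3$. Suppose that a procedure of the excluded kind exists. Let $\Gamma$ be an instance of the gap problem. We may assume that $m$ is large, since bounded instances can be solved directly. For an integer $k\ge1$ chosen below, draw
\[
M=\lfloor m^{(1-\eta)k}\rfloor\ge m^{k/2}
\]
independent uniform words from $V^k$, and build the hierarchy (\ref{binary}) on $n=(k+1)M$ hypotheses. Let $t$ be an integer power of 2 between $\alpha n^{\varepsilon-1}/4$ and $\alpha n^{\varepsilon-1}$, and put
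\[
\pi_a=P_{F_a,t}(\psi_{(a,k+1)}=1),\qquad a\in[M].
\]

Case I: every independent set of $\Gamma$ has size at most $m^\eta$. The words of pairwise non-conflicting indices lie in a product of $k$ independent sets. There are at most $2^{mk}$ such products, and a random word falls in a given one with probability at most $m^{-(1-\eta)k}\le1/M$. Hence
\[
P(\iota\ge2mk)\le2^{mk}\binom M{2mk}M^{-2mk}\le\frac{2^{mk}}{(2mk)!}\le2^{1-mk}.
\]
By Lemma \ref{L:graph}(b), the dimension is at most $3mk$ with probability tending to one. We will choose $k$ so that $3mk$ does not exceed the dimension bound in the theorem. The assumed gain and Lemma \ref{L:graph}(a) then give $\pi_a\ge\beta$ for all $a$.

Case II: $\Gamma$ has an independent set $I$ of size at least $m^{1-\eta}$. Put $A=\{(a,k+1):x^a\in I^k\}$. Its size is binomial with mean at least $Mm^{-\eta k}\ge m^{k/6}$. By Chebyshev's inequality, $|A|\ge Mm^{-\eta k}/2$ with probability tending to one. The indices occurring in $A$ are pairwise non-conflicting, so $F_a\cap A=\{(a,k+1)\}$ for each of them. Moreover
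\[
\frac\alpha{t|A|}\le\frac{4n^{1-\varepsilon}}{|A|}\le8(k+1)m^{\eta k}M^{-\varepsilon}\le8(k+1)m^{-\varepsilon k/6},
\]
which tends to zero as $m\to\infty$, uniformly in $k$. By (\ref{mix}), or by (\ref{mix2}) in the monotone version, $\min_a\pi_a\le\alpha+o(1)$.

The sets $F_a$ can be computed from $\Gamma$ and the words. Because $t$ is a power of 2, the binary digits of a draw from $P_{F_a,t}$ can be generated as the procedure reads them. By Hoeffding's inequality, $O(\delta^{-2}\log n)$ simulated runs for each $a$ estimate all the $\pi_a$ to within $\delta/5$ with probability at least $0.9$. Declare Case II exactly when some estimate is below a fixed rational number between $\alpha+\delta/3$ and $\alpha+2\delta/3$. For large $m$ this decides the gap problem with probability at least $2/3$, in time polynomial in $n$ and $m$. It remains to choose $k$.

For (a), take $k=\lceil4/\varepsilon\rceil$. Then $n^\varepsilon\ge m^2\ge3mk$ for large $m$, and $n$ is polynomial in $m$. It follows that $\mathrm{NP}\subseteq\mathrm{BPP}$.

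For (b), a 3-SAT formula on $\nu\ge2$ variables has $O(\nu^3)$ distinct clauses. It therefore reduces to a graph with $m\le\nu^c$ vertices, where the integer $c\ge1$ depends only on $\varepsilon$. Take $k=\lceil m^{1/(2c)}\rceil$ and $\kappa=2c+2$. For large $m$ we have $\log n\ge k\ge3$, so
\[
3mk\le3k^{2c+1}\le(\log n)^\kappa .
\]
Also $n\le(k+1)m^k=\exp\{O(\sqrt\nu\log\nu)\}$. Thus 3-SAT is decided with bounded error in time $2^{o(\nu)}$, contrary to the hypothesis. \eop

\section*{References}
{\small\setlength{\parindent}{0pt}\setlength{\parskip}{4pt}

Berman, P. and Schnitger, G. (1992). On the complexity of approximating the independent set problem. \emph{Information and Computation} 96, 77--94.

Bretz, F., Maurer, W., Brannath, W. and Posch, M. (2009). A graphical approach to sequentially rejective multiple test procedures. \emph{Statistics in Medicine} 28, 586--604.

Chalermsook, P., Laekhanukit, B. and Nanongkai, D. (2013). Graph products revisited: tight approximation hardness of induced matching, poset dimension and more. \emph{Proceedings of SODA 2013}.

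Clarkson, K. L. (1995). Las Vegas algorithms for linear and integer programming when the dimension is small. \emph{Journal of the ACM} 42, 488--499.

Dmitrienko, A. and Tamhane, A. C. (2013). General theory of mixture procedures for gatekeeping. \emph{Biometrical Journal} 55, 402--419.

Dobriban, E. (2020). Fast closed testing for exchangeable local tests. \emph{Biometrika} 107, 761--768.

Frazier, M. and Pitt, L. (1993). Learning from entailment: an application to propositional Horn sentences. \emph{Proceedings of ICML 1993}.

Fulkerson, D. R. (1956). Note on Dilworth's decomposition theorem for partially ordered sets. \emph{Proceedings of the American Mathematical Society} 7, 701--702.

G\"artner, B. and Welzl, E. (2001). A simple sampling lemma: analysis and applications in geometric optimization. \emph{Discrete and Computational Geometry} 25, 569--590.

Goeman, J. J., G\'orecki, P., Monajemi, R., Chen, X., Nichols, T. E. and Weeda, W. (2023). Cluster extent inference revisited: quantification and localisation of brain activity. \emph{Journal of the Royal Statistical Society, Series B} 85, 1128--1153.

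Hardt, M. and Ullman, J. (2014). Preventing false discovery in interactive data analysis is hard. \emph{Proceedings of FOCS 2014}. arXiv:1408.1655.

Holm, S. (1979). A simple sequentially rejective multiple test procedure. \emph{Scandinavian Journal of Statistics} 6, 65--70.

Hommel, G., Bretz, F. and Maurer, W. (2007). Powerful short-cuts for multiple testing procedures with special reference to gatekeeping strategies. \emph{Statistics in Medicine} 26, 4063--4073.

Hommel, G. and Kropf, S. (2005). Tests for differentiation in gene expression using a data-driven order or weights for hypotheses. \emph{Biometrical Journal} 47, 554--562.

Li, H. and Zhou, H. (2017). The covering principle: a new approach to address multiplicity in hypotheses testing. arXiv:1707.06706.

Marcus, R., Peritz, E. and Gabriel, K. R. (1976). On closed testing procedures with special reference to ordered analysis of variance. \emph{Biometrika} 63, 655--660.

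Meijer, R. J. and Goeman, J. J. (2015). A multiple testing method for hypotheses structured in a directed acyclic graph. \emph{Biometrical Journal} 57, 123--143.

Meinshausen, N. (2008). Hierarchical testing of variable importance. \emph{Biometrika} 95, 265--278.

Svitkina, Z. and Fleischer, L. (2011). Submodular approximation: sampling-based algorithms and lower bounds. \emph{SIAM Journal on Computing} 40, 1715--1737.

Yoshikawa, H., Hirai, H. and Makino, K. (2017). A representation of antimatroids by Horn rules and its application to educational systems. \emph{Journal of Mathematical Psychology} 77, 82--93. arXiv:1508.05465.

Zuckerman, D. (2007). Linear degree extractors and the inapproximability of Max Clique and Chromatic Number. \emph{Theory of Computing} 3, 103--128.

}

\end{document}
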